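# Coding Across Versions in Erasure-Coded Key-Value Stores with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-version coding with side information. In this problem, $n$ servers store $\nu\ge2$ versions of a message, a write may miss $f$ servers, and read and write quorums share at least $c$ servers. Write the optimal storage per server and per message bit, for long messages, as $1/(c-\kappa^*)$, so that full side information gives $\kappa^*=0$. Suppose that each server cannot see at most $d$ others and is unseen by at most $d$ others. The main construction of Ali, Cadambe, Llorca and Tulino gives $\kappa^*\le(\nu-1)(f+1)d$. By coding across versions, we prove that on every such graph
$$\kappa^*=O\big(\sqrt{fd}\,\log^2(n\nu)+d\log^4(n\nu)\big)\qquad\text{and}\qquad\kappa^*\le(\nu-1)^2d^2 .$$
We also strengthen the converse. For $c=\Omega(n)$, the centralized cost $1/c$ is asymptotically achievable if the fraction of missing edges is $o(1/\log^4(n\nu))$, and only if it is $o(1)$. For $c=\Omega(n)$ and fixed $\nu$, the multi-hop ring asymptotically achieves this cost if and only if $d=o(n)$.

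## I. Introduction

A key-value store must return recent data while updates are still propagating. Under replication, a server can overwrite its copy whenever a newer version arrives. Under erasure coding this is unsafe, since a reader may then find too few fragments of every version. Wang and Cadambe [2] introduced multi-version coding to measure the resulting storage penalty.

Ali, Cadambe, Llorca and Tulino [1] showed that the penalty can fall when each server knows which versions have reached its neighbors. In their codes, a server guesses which version the reader needs and stores a fragment of it. A wrong guess wastes that fragment. The number of wrong guesses grows with the product of the number of versions, the number of tolerated failures and the number of unseen servers. Thus, when a constant fraction of the servers may fail, even one unseen server per node costs these codes a constant factor.

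In this paper we show that much of this loss is avoidable. Our servers store linear combinations of several versions. The combinations are designed so that the unwanted versions occupy a subspace of small dimension, which the reader removes. No server has to identify the version that will be read.

## II. Background and Summary of Contributions

### A. Multi-Version Coding with Side Information

Let $c_W$ and $c_R$ be the write and read quorum sizes, and put $f=n-c_W$ and $c=c_W+c_R-n$. We describe a normalized storage cost $1/(c-\kappa)$ by its *overhead* $\kappa$. Without side information, the cost is at least $\nu/(c+\nu-1)$ [2]. With full side information, it is $1/c$.

The codes of [1] are governed by a graph functional $\overline m$. This is the largest number of servers outside a set of $f+1$ servers that fail to see some member of that set. Theorem 2 of [1] achieves overhead $(\nu-1)\overline m$, and Theorem 1 of [1] achieves cost $(c+\overline m)/c^2$ for $\nu=2$. On a regular graph of degree $n-d$,
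$$(c_W-1)\big(1-\exp(-(f+1)d/n)\big)\le\overline m\le(f+1)d. \tag{1}$$
The upper bound is from [1], and the lower bound follows by choosing the set uniformly at random. For the multi-hop ring, the converse in [1, Theorem 4] gives a lower bound on the overhead that never exceeds $(d+1)/3$. We know of no later improvement of these results.

### B. Related Techniques

We use several existing ideas. The interpolation step in Lemma 1 is the one behind communication-efficient gradient coding [3], [4]. Applying it term by term follows high-rate homomorphic secret sharing [5]. Lemma 3 combines constant-depth approximate counting, due to Ajtai [6] and Stockmeyer [7], with probabilistic polynomials [8]–[10]. Construction 3 uses shifted grids in the manner of [11]. Our converse extends the two-state arguments of [1], [2] to many states at once.

### C. Contributions

Let $\ell=\log(n\nu)$, and let $\bar d\le d$ be the average number of servers that a server cannot see.

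1. Our main result, Theorem 1, gives overhead $O(\ell^2\sqrt{fd}+\ell^4d)$ on every graph. The dependence on $\nu$ falls from linear to polylogarithmic. Up to logarithms, the factor $(f+1)d$ falls to $\sqrt{fd}+d$.
2. We give two bounds that do not depend on $f$. The overhead is at most $(\nu-1)^2d^2$ on every graph (Theorem 2). For fixed $\nu$, it is $O(d\log^3(2\min\{d,n/d\}))$ on the ring (Theorem 3).
3. We prove a converse for arbitrary codes (Theorem 4). It gives overhead $\Omega(\bar d)$ on every graph when $c=\Omega(n)$. On the ring with $d=o(c)$, it gives overhead at least $(1-o(1))d$.

The bounds do not match in all regimes. Theorem 1 is an existence result with a large constant and long messages, while Theorem 2 already improves on [1] for small systems.

### Organization of the paper

Section III gives the model, Section IV the constructions, and Section V the lower bounds. Section VI contains examples, and Section VII concludes.

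## III. System Model

We use the model of [1]. Logarithms are binary. The set of servers is $\mathcal N$, with $|\mathcal N|=n$. The versions are $\mathbf W_1,\dots,\mathbf W_\nu\in[2^K]$, from oldest to newest. Throughout, $\nu\ge2$ and $c\ge1$.

In state $\mathbf S$, server $i$ has received an arbitrary set $\mathbf S(i)\subseteq[\nu]$ of versions. Let $\mathcal Z_u=\{j:u\notin\mathbf S(j)\}$, and let $z_{u,j}$ be the indicator of $j\in\mathcal Z_u$. Version $u$ is *complete* if $|\mathcal Z_u|\le f$. The latest complete version is $L_{\mathbf S}$.

**Definition 1 (Side information).** Server $i$ sees the states of its out-neighborhood $\mathcal H_i\ni i$ in a directed graph $\mathcal G$. Put
$$\mathcal B_i=\mathcal N\setminus\mathcal H_i,\qquad \mathcal D_j=\{i:j\notin\mathcal H_i\},$$
$$d=\max_i\max\{|\mathcal B_i|,|\mathcal D_i|\},\qquad \bar d=\frac1n\sum_i|\mathcal B_i|.$$
We assume $d\ge1$, since a complete graph has overhead zero. The graph is *regular* if all the sets $\mathcal B_i$ and $\mathcal D_i$ have size $d$. The *multi-hop ring* has $\mathcal N=\mathbb Z_n$ and $\mathcal H_i=\{i-h,\dots,i+h\}$. On the ring, $d=n-2h-1$ and $\mathcal B_i=\mathcal D_i=\{i+h+1,\dots,i+h+d\}$.

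**Definition 2 (Code).** Server $i$ stores a symbol of $[q]$ that is a function of the states $\mathbf S(\mathcal H_i)$ and the versions $\mathbf W_{\mathbf S(i)}$. A reader knows $\mathbf S$ and obtains the symbols of an arbitrary set $\mathcal R$ of $c_R$ servers. If a complete version exists, the reader must return $\mathbf W_u$ for some $u\ge L_{\mathbf S}$, for all message values. Otherwise it returns NULL.

**Definition 3 (Storage cost).** Let $q^*(K)$ be the least $q$ for which a code exists. The optimal cost and overhead are
$$\alpha^*=\liminf_{K\to\infty}\frac{\log q^*(K)}K,\qquad\kappa^*=c-\frac1{\alpha^*}.$$

The Singleton bound and replication give $0\le\kappa^*\le c-1$. In particular, an upper bound on $\kappa^*$ needs proof only when it is less than $c$.

## IV. Coding With Side Information

We first explain the idea. Suppose that $P_1,\dots,P_\nu$ are polynomials in the state, with $P_u=1$ for the version to be read and $P_u=0$ for the others. We would like each server to store a fragment of $\sum_uP_u\mathbf W_u$. A server may be unable to evaluate $P_u$. However, a term of degree $\delta$ is hidden from at most $\delta d$ servers, and interpolation lets the other servers compensate for them.

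Two difficulties remain. The polynomials must have small degree, and a server cannot contribute for a version that it lacks. Lemmas 3 and 4 address these in turn.

### A. Polynomial Shares and Version Selection

Let $\mathbb F$ be a finite field with distinct elements $\beta_i$, $i\in\mathcal N$. Fix a set $\mathcal Q\subseteq\mathcal N$ and a vector $w\in\mathbb F^{\mathcal Q}$. Let $P=\sum_MM$ be an $\mathbb F$-valued function of the state, written as a sum of terms. Assign to each term an *excused set* $\mathcal E_M\subseteq\mathcal Q$.

Let $I_M$ be the polynomial of degree less than $|\mathcal E_M|$ with $I_M(\beta_j)=w_j$ for $j\in\mathcal E_M$. If $\mathcal E_M$ is empty, take $I_M=0$. The *share* of server $i\in\mathcal Q$ is
$$\langle P,w\rangle_i=\sum_{M:\ i\notin\mathcal E_M}M(\mathbf S)\big(w_i-I_M(\beta_i)\big).$$
Server $i$ does not have to evaluate the terms from which it is excused.

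**Lemma 1.** If every excused set has size at most $e$, then
$$\langle P,w\rangle_i=P(\mathbf S)w_i+J(\beta_i)\qquad\text{for all }i\in\mathcal Q,$$
where $J$ is a polynomial of degree less than $e$ that depends linearly on $w$.

*Proof.* For $i\in\mathcal E_M$ we have $w_i-I_M(\beta_i)=0$, so the sum may be extended to all terms. Take $J=-\sum_MM(\mathbf S)I_M$. ∎

In each construction, we regard $\mathbf W_u$ as a vector in $\mathbb F^k$, where $K=\lfloor k\log|\mathbb F|\rfloor$. We expand it to $w_u=\mathbf G\mathbf W_u$ with a fixed matrix $\mathbf G$. Any server that has received version $u$ can compute all of $w_u$.

**Lemma 2.** Suppose that, for every $\mathcal R$ and every $\mathbf S$ with a complete version, the reader can compute $\Phi w_u$. Here $u\ge L_{\mathbf S}$, the matrix $\Phi$ has rank at least $k$, and both depend only on $(\mathbf S,\mathcal R)$. If $|\mathbb F|>k2^{n(\nu+1)}$, then some $\mathbf G$ yields a valid code.

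*Proof.* Let $\Phi'$ consist of $k$ independent rows of $\Phi$. Then $\det(\Phi'\mathbf G)$ is a nonzero polynomial of degree $k$ in the entries of $\mathbf G$. The product over all pairs $(\mathbf S,\mathcal R)$ has degree less than $|\mathbb F|$, so it is nonzero for some $\mathbf G$. ∎

If each server stores $s$ field symbols, letting $|\mathbb F|$ grow gives $\alpha^*\le s/k$.

We next choose the version to be read, using the freedom to return a version that is almost complete. We need the following result of Srinivasan, Tripathi and Venkitesh.

**Fact 1** ([10, Theorem 18], over $\mathbb F_2$). For integers $N\ge t\ge1$ and $0<\varepsilon<1/3$, there is a random polynomial over $\mathbb F_2$ of degree $O(\sqrt{t\log(1/\varepsilon)}+\log(1/\varepsilon))$ with the following property. At each fixed $x\in\{0,1\}^N$, it equals $\mathbf 1[x\text{ has at least }t\text{ ones}]$ with probability at least $1-\varepsilon$.

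The case $t=1$ covers OR and, by negation, AND.

**Lemma 3.** Let $\Delta\ge1$ be an integer. There are a deterministic map $\sigma$ and a random tuple $(P_1,\dots,P_\nu)$ of multilinear polynomials over $\mathbb F_2$ in the variables $z_{u,j}$, of degree at most $\delta=O((1+f/\Delta)\ell^3)$, such that for every state with a complete version:

1. $\sigma(\mathbf S)\ge L_{\mathbf S}$ and $|\mathcal Z_{\sigma(\mathbf S)}|\le f+\Delta$;
2. with probability at least $1-1/(2n)$, we have $P_u(\mathbf S)=\mathbf 1[u=\sigma(\mathbf S)]$ for all $u$.

The distribution of the tuple can be taken to have rational probabilities.

*Proof.* Put
$$p=\min\Big\{1,\frac{8(f+\Delta)\ln(4n)}{\Delta^2}\Big\},\qquad\theta=p\Big(f+\frac\Delta2\Big)\le8\Big(1+\frac f\Delta\Big)^2\ln(4n).$$
Let $\mathcal V$ contain each server independently with probability $p$, and define the test $\tau(\mathcal Z)=\mathbf 1[|\mathcal Z\cap\mathcal V|\le\theta]$. We call the answer $1$ correct when $|\mathcal Z|\le f$, and the answer $0$ correct when $|\mathcal Z|\ge f+\Delta$. If $p=1$, the test never errs. Otherwise, Chernoff's inequalities bound its error on each such set by $\exp(-p\Delta^2/(8(f+\Delta)))=1/(4n)$.

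Take $n^2$ independent tests, and set
$$g(\mathcal Z)=\bigvee_{a=1}^n\bigwedge_{b=1}^n\tau_{a,b}(\mathcal Z).$$
If $|\mathcal Z|\le f$, each conjunction is false with probability at most $1/4$, so $g$ errs with probability at most $4^{-n}$. If $|\mathcal Z|\ge f+\Delta$, it errs with probability at most $n(4n)^{-n}\le4^{-n}$. Since there are $2^n$ sets, we can fix the tests so that $g$ never errs. Then $\sigma(\mathbf S)=\max\{u:g(\mathcal Z_u)=1\}$ satisfies the first property.

Now define $y_{\nu+1}=0$ and
$$y_u=\bigvee_{v\ge u,\ a\in[n]}\ \bigwedge_{b=1}^n\tau_{a,b}(\mathcal Z_v),$$
so that $\mathbf 1[u=\sigma(\mathbf S)]=y_u-y_{u+1}$. These formulas form a three-level circuit with at most $3\nu n^2$ gates.

Replace each gate by a polynomial from Fact 1 with $\varepsilon=1/(6\nu n^3)$. A test then has degree $O((1+f/\Delta)\ell)$, and an AND or OR has degree $O(\ell)$. In a fixed state, with probability at least $1-1/(2n)$, every gate polynomial is correct on the true inputs of its gate. Composing the polynomials and reducing with $z_{u,j}^2=z_{u,j}$ gives the second property.

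Finally, that property is a finite system of rational linear inequalities for a distribution on finitely many tuples of degree at most $\delta$. The system is feasible, so it has a rational solution. ∎

We call a set of servers a *clique* if all its members see one another. The next lemma is proved in Appendix A.

**Lemma 4.** Let $\Lambda=\lceil\log(8n^2)\rceil$. There is a random clique $\mathcal Q$, with rational probabilities, that contains each server with the same probability $\pi\ge1/(4d)$. For each fixed set $\mathcal Z$ of at most $s$ servers, with probability at least $1-1/(2n)$, both of the following hold:
$$|\mathcal Q\cap\mathcal D_j|\le\Lambda\quad\text{for all }j, \tag{2}$$
$$|\mathcal Q\cap\mathcal Z|\le\pi s+t,\quad\text{where }t=4\Lambda\sqrt{s/d}+8\Lambda^2. \tag{3}$$

### B. Code Constructions

Our first code has many layers, each with its own clique and polynomials. Some layers fail in any given state. All the other layers deliver the same version $\sigma(\mathbf S)$, so the code as a whole makes no errors.

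**Construction 1.** Let $\mathbb F$ have characteristic two. Apply Lemma 3 with $\Delta=1+\lceil\ell^2\sqrt{fd}\rceil$ and Lemma 4 with $s=f+\Delta$. Put
$$e=\lfloor\pi s+t\rfloor+\Lambda\delta.$$
Fix a list of $T$ *layers* $(\mathcal Q^r,P^r_1,\dots,P^r_\nu)$, $r\in[T]$, whose empirical distribution is the product of the two rational distributions. The vector $w_u$ has one block $w_u^r\in\mathbb F^{\mathcal Q^r}$ for each layer.

If $\mathcal Q^r$ violates (2), its members store zero in layer $r$. Otherwise, call version $u$ *active* in this layer if $|\mathcal Q^r\cap\mathcal Z_u|\le\pi s+t$. For an active $u$ and a monomial $M$ of $P_u^r$, use the excused set
$$\mathcal E_{u,M}=\mathcal Q^r\cap\Big(\mathcal Z_u\cup\bigcup_j\mathcal D_j\Big),$$
where $j$ ranges over the servers that have a variable in $M$. Server $i\in\mathcal Q^r$ stores
$$X_i^r=\sum_{u\text{ active}}\langle P_u^r,w_u^r\rangle_i .$$

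**Theorem 1.** There is an absolute constant $C$ such that, for every side information graph, all quorum sizes with $c\ge1$, and every $\nu\ge2$,
$$\kappa^*\le C\big(\sqrt{fd}\,\log^2(n\nu)+d\log^4(n\nu)\big).$$

*Proof.* **Encoding.** Since $\mathcal Q^r$ is a clique, each member knows $\mathcal Q^r\cap\mathcal Z_u$ for every $u$. It therefore knows the active versions and all the excused sets. A member outside $\mathcal E_{u,M}$ has received $\mathbf W_u$ and sees every variable of $M$. Hence server $i$ can compute $X_i^r$. Each server stores $\pi T$ symbols in total.

**Decoding.** Fix $\mathcal R$ and a state with a complete version, and write $\sigma=\sigma(\mathbf S)$. Call a layer *good* if its polynomials are correct at $\mathbf S$ and its clique satisfies (2) and (3) with $\mathcal Z=\mathcal Z_\sigma$. By Lemmas 3 and 4, at most $T/n$ layers are not good.

In a good layer, $\sigma$ is active and every excused set has size at most $e$. Summing Lemma 1 over the active versions gives
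$$X_i^r=w^r_{\sigma,i}+J^r(\beta_i)\quad(i\in\mathcal Q^r),\qquad\deg J^r<e.$$
The interference from all versions thus lies in a single space of dimension at most $e$. Modulo this space, the reader obtains at least $|\mathcal Q^r\cap\mathcal R|-e$ independent linear forms in $w_\sigma^r$.

Different layers involve different blocks of $w_\sigma$. Also, $\sum_r|\mathcal Q^r\cap\mathcal R|=\pi Tc_R$. The total rank is therefore at least
$$k:=\pi Tc_R-\frac Tn\cdot n-eT=T(\pi c_R-e-1).$$

**Cost.** If $k>0$, Lemma 2 gives $1/\alpha^*\ge k/(\pi T)$. If $k\le0$, this inequality is trivial. Since $c_R=c+f$ and $1/\pi\le4d$, we obtain
$$\kappa^*\le\Delta+4d(t+\Lambda\delta+1)=O\Big(\Delta+\ell\sqrt{d(f+\Delta)}+\ell^4d+\frac{\ell^4fd}\Delta\Big).$$
The theorem follows from the choice of $\Delta$ and the inequality $2\ell\sqrt{d\Delta}\le\Delta+\ell^2d$. ∎

Our second code removes the dependence on $f$. Each server knows $|\mathcal Z_u|$ to within $d$, so the polynomials only have to resolve a window of that width.

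**Construction 2.** Let $\mathbb F$ be a prime field with more than $n+d$ elements. Put $\mathcal Q=\mathcal N$ and $e=(\nu-1)d^2$. With $s_u=\sum_jz_{u,j}$, define
$$\phi(x)=\prod_{a=1}^d(x-f-a),\qquad\chi(x)=\prod_{a=0}^{d-1}(x-f+a),$$
$$P_1=\prod_{v>1}\chi(s_v),\qquad P_u=\phi(s_u)\prod_{v>u}\chi(s_v)\quad(u\ge2).$$
Each $P_u$ has degree at most $(\nu-1)d$. From each monomial, excuse the servers that fail to see one of its variables. There are at most $e$ of them.

The vector $w_u$ consists of a block $w_u'\in\mathbb F^{\mathcal N}$ and the $e$ coefficients of a polynomial $J_u'$ of degree less than $e$. Server $i$ forms the set
$$\mathcal U_i=\{u\in\mathbf S(i):|\mathcal Z_u\cap\mathcal H_i|\le f,\ \text{and }|\mathcal Z_v\cap\mathcal H_i|>f-d\text{ for all }v>u\}$$
and stores the single symbol
$$X_i=\sum_{u\in\mathcal U_i}\big(\langle P_u,w_u'\rangle_i+J_u'(\beta_i)\big).$$

**Theorem 2.** For every side information graph and all quorum sizes with $c\ge1$,
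$$\kappa^*\le(\nu-1)^2d^2.$$

*Proof.* Let $L=L_{\mathbf S}$. Every server satisfies $|\mathcal Z_v|-d\le|\mathcal Z_v\cap\mathcal H_i|\le|\mathcal Z_v|$. We have $|\mathcal Z_L|\le f$, and $|\mathcal Z_v|>f$ for $v>L$. Hence $P_L(\mathbf S)\ne0$, and $L\in\mathcal U_i$ for every server $i$ that has received $L$.

Now let $u\ne L$ belong to some $\mathcal U_i$.

- If $u>L$, then $f<|\mathcal Z_u|\le f+d$, so $\phi(s_u)=0$.
- If $u<L$, then $f-d<|\mathcal Z_L|\le f$, so $\chi(s_L)=0$.

In both cases $P_u(\mathbf S)=0$. By Lemma 1, version $u$ contributes a vector of the form $(\mathbf 1[u\in\mathcal U_i]J(\beta_i))_i$ with $\deg J<e$. All the unwanted versions together therefore lie in a known space of dimension at most $(\nu-1)e$.

The reader uses $c$ servers that have received $L$. At these servers, version $L$ contributes $P_L(\mathbf S)w'_{L,i}+J(\beta_i)+J_L'(\beta_i)$, with $J$ as in Lemma 1. This linear map of $w_L$ is onto $\mathbb F^c$, because we may choose $w_L'$ freely and take $J_L'=-J$. Modulo the interference, its rank is at least $c-(\nu-1)e$. Lemma 2 completes the proof. ∎

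**Remark 1.** For fixed $\nu$ and $d$, Theorem 2 gives cost $1/c+O(1/c^2)$ uniformly in $f$. Its overhead is smaller than $(\nu-1)(f+1)d$ whenever $f+1>(\nu-1)d$.

On the ring, we can replace $d^2$ by a nearly linear function. We represent each $|\mathcal Z_u|$ by a few counters, each of which every server knows to within three.

**Construction 3.** Divide the ring into $\lceil n/d\rceil$ arcs of length $d$, one of which may be shorter. Put
$$\gamma=\lceil d^2/n\rceil,\qquad\lambda=\lceil\log(1+\min\{d,n/d\})\rceil,\qquad\mu=\nu\lambda.$$
For each arc $b$, the integer $\lfloor|\mathcal Z_u\cap b|/\gamma\rfloor$ is at most $\min\{d,n/d\}$. Let $y_{u,b,l}$, $0\le l<\lambda$, be its binary digits. Define the $\mu$ counters $N_{u,l}=\sum_by_{u,b,l}$, and select the version
$$\sigma=\max\Big\{u:\gamma\sum_l2^lN_{u,l}\le f\Big\},$$
with $\sigma=0$ if the set is empty. Thus $\sigma$ is a function of the counter vector $\mathbf N\in\mathbb Z^\mu$.

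For $a=0,\dots,\mu$, let grid $a$ partition $\mathbb Z^\mu$ into cubes of side $4(\mu+1)$. In each coordinate, its intervals start at the integers congruent to $4a$ modulo $4(\mu+1)$.

The set $\mathcal B_i$ meets at most three arcs. By summing over the other arcs, server $i$ finds a box $\mathbf N^{(i)}+\{0,1,2,3\}^\mu$ that contains $\mathbf N$. Each coordinate of this box is split by at most one grid, so some grid does not split the box. Let $\mathcal C_i$ be the cube containing the box in the first such grid.

Work over a large prime field with $\mathcal Q=\mathcal N$. For each cube $\mathcal C$, fix a polynomial $P_{\mathcal C,u}$ that equals $\mathbf 1[\sigma=u]$ on $\mathcal C$ and has degree less than $4(\mu+1)$ in each counter. Expand it in the digits $y_{v,b,l}$. From each monomial, excuse the servers that do not fully see all the arcs involved. Server $i$ stores
$$X_i=\sum_{u\in\mathbf S(i)}\langle P_{\mathcal C_i,u},w_u\rangle_i .$$

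**Theorem 3.** On the multi-hop ring, for all quorum sizes with $c\ge1$,
$$\kappa^*\le2d+8\nu\mu(\mu+1)^2d=O\big(\nu^4d\log^3(2\min\{d,n/d\})\big).$$

*Proof.* Rounding loses at most $(\gamma-1)\lceil n/d\rceil\le2d$ in total, so
$$|\mathcal Z_u|-2d\le\gamma\sum_l2^lN_{u,l}\le|\mathcal Z_u|.$$
Hence $\sigma\ge L_{\mathbf S}$, and at least $c-2d$ servers of $\mathcal R$ have received $\sigma$.

An arc meets fewer than $2d$ of the sets $\mathcal B_i$, and a monomial involves at most $4\mu(\mu+1)$ arcs. Each excused set therefore has size at most $e=8\mu(\mu+1)d$. Since $\mathbf N\in\mathcal C_i$, Lemma 1 shows that a server that has received $\sigma$ stores
$$X_i=w_{\sigma,i}+\sum_{u\in\mathbf S(i)}J_{\mathcal C_i,u}(\beta_i),\qquad\deg J_{\mathcal C,u}<e.$$
Each grid has only one cube containing $\mathbf N$, so at most $\mu+1$ cubes occur. The interference thus lies in a known space of dimension at most $\nu(\mu+1)e$. Apply Lemma 2 with $k=c-2d-\nu(\mu+1)e$. ∎

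Table I compares the constructions.

| Code | Topology | Upper bound on the overhead |
|---|---|---|
| [1, Theorem 2] | any | $(\nu-1)\overline m\le(\nu-1)(f+1)d$ |
| Theorem 1 | any | $O(\ell^2\sqrt{fd}+\ell^4d)$ |
| Theorem 2 | any | $(\nu-1)^2d^2$ |
| Theorem 3 | ring | $O(\nu^4d\log^3(2\min\{d,n/d\}))$ |

*Table I. An overhead $\kappa<c$ corresponds to storage cost $1/(c-\kappa)$.*

## V. Lower Bounds on the Storage Costs

### A. Lower bound for general topology

The following bound holds for arbitrary, possibly nonlinear, codes.

**Theorem 4.** Let $\mathcal A$ be a set of $c_W$ servers. Let $\mathcal J_1,\dots,\mathcal J_g\subseteq\mathcal A$ be pairwise disjoint sets of size at most $N$. Suppose that, for some integer $M\le c$,
$$\Big|\mathcal A\cap\bigcup_{j\in\mathcal J_a}\mathcal D_j\Big|\ge M\qquad\text{for every }a\in[g].$$
Then
$$\kappa^*\ge\min\Big\{\frac{c-1}2,\ g,\ \frac M{N+1}\Big\}.$$

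The proof is in Appendix B. The idea is to withdraw version 2 from servers until any further withdrawal makes the reader return version 1. The servers in $\mathcal D_j$ cannot detect a withdrawal at $j$, so together they can hold little information about version 2. This restriction applies to many servers $j$ in the same state.

**Corollary 1.** Every graph satisfies
$$\kappa^*\ge\frac{(c-1)\bar d}{4(n-1)}.$$
Every regular graph satisfies $\kappa^*\ge dN/(N+1)$, where $N=\lfloor c/(d^3+d)\rfloor$.

*Proof.* For the first bound, we may assume $c\ge2$. Put $x=\bar d(c_W-1)/(n-1)$. By averaging, some set $\mathcal A$ of size $c_W$ has $\sum_{j\in\mathcal A}|\mathcal D_j\cap\mathcal A|\ge c_Wx$. Each summand is at most $c_W$, so at least $g=\lceil x/2\rceil$ summands are at least $g$. Theorem 4 with singletons and $M=\min\{g,c\}$ gives $\kappa^*\ge\min\{(c-1)/2,x/4\}$. This implies the claim, since $c_W\ge c$ and $\bar d\le n-1$.

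For the second bound, we may assume $N\ge1$. Each $\mathcal D_j$ meets $\mathcal D_{j'}$ for at most $d^2$ servers $j'$. Since $d^3N\le n$, we can greedily choose $dN$ servers whose sets $\mathcal D_j$ are disjoint. These servers and their sets cover at most $dN(d+1)\le c_W$ vertices, so we can place them all in $\mathcal A$. Split the chosen servers into $g=d$ groups of size $N$, and take $M=dN$. As $c\ge2dN$, the minimum in Theorem 4 is $dN/(N+1)$. ∎

**Remark 2.** On regular graphs with $c=\Omega(n)$ and $f=O(d)$, Theorem 1 is tight within a factor $O(\ell^4)$. On regular graphs with $d=1$ and $\nu=2$, Theorem 2 and Corollary 1 give
$$\alpha^*=\frac1c+\frac1{c^2}+O\Big(\frac1{c^3}\Big)\qquad\text{uniformly in }f.$$

**Corollary 2.** Consider a sequence of systems with $n\to\infty$ and $c=\Omega(n)$, on arbitrary graphs. If $\bar d=o(n/\log^4(n\nu))$, then $c\alpha^*\to1$. Conversely, if $c\alpha^*\to1$, then $\bar d=o(n)$.

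*Proof.* The condition $c\alpha^*\to1$ is equivalent to $\kappa^*=o(n)$, so the converse follows from Corollary 1.

For achievability, let $\eta=\bar d\ell^4/n\to0$. Discard the servers with $\max\{|\mathcal B_i|,|\mathcal D_i|\}>\bar d/\sqrt\eta$. Their number $r$ is at most $2\sqrt\eta\,n$. Use a code on the remaining servers with quorum sizes $c_W-r$ and $c_R-r$. Every complete version stays complete, and every reader reaches at least $c_R-r$ remaining servers. This is therefore a valid code for the original system.

The smaller system has the same $f$ and quorum intersection $c-r$. Its parameter $d$ is at most $\sqrt\eta\,n/\ell^4$. Theorem 1 now gives $\kappa^*\le r+C(\eta^{1/4}+\eta^{1/2})n=o(n)$. ∎

In comparison, on regular graphs with $c=\Omega(n)$, inequality (1) shows that the codes of [1] approach cost $1/c$ only when $\nu(f+1)d=o(n)$.

### B. Lower bound for a multi-hop topology

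**Corollary 3.** On the multi-hop ring with $c\ge3d$,
$$\kappa^*\ge\frac{dN}{N+1},\qquad\text{where }N=\Big\lfloor\frac{c-d}{2d}\Big\rfloor .$$
In particular, $\kappa^*\ge(1-o(1))d$ when $d=o(c)$.

*Proof.* Take $\mathcal J_a=\{a,a+d,\dots,a+(N-1)d\}$ for $a\in[d]$. The sets $\mathcal D_j$, $j\in\mathcal J_a$, tile an arc of length $dN$. These $d$ arcs lie in one arc of length $dN+d-1$. Since $2dN+d\le c\le c_W$, we can choose $\mathcal A$ to contain this arc and all the sets $\mathcal J_a$. Apply Theorem 4 with $g=d$ and $M=dN$. ∎

**Corollary 4.** For multi-hop rings with $n\to\infty$, $c=\Omega(n)$ and fixed $\nu$,
$$\Omega(d)\le\kappa^*\le O\big(d\log^3(2\min\{d,n/d\})\big).$$
Hence $c\alpha^*\to1$ if and only if $d=o(n)$.

*Proof.* Combine Corollary 1 with Theorem 3, and note that $x\log^3(2/x)\to0$ as $x\to0$. ∎

## VI. Examples

Consider rings with $\nu=2$ and $c_W=c_R$. When $fd\le h$, the set $\{0,d,\dots,fd\}$ shows that $\overline m=(f+1)d$. Table II compares the cost $(c+\overline m)/c^2$ of [1] with Theorem 2, and with the best bound from Corollaries 1 and 3. The first row uses the system size and quorums of [1, Example 4].

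| $n$ | $h$ | $d$ | $f$ | $c$ | Code of [1] | Theorem 2 | Lower bound |
|---|---|---|---|---|---|---|---|
| 21 | 9 | 2 | 2 | 17 | 0.0796 | 0.0769 | 0.0645 |
| 40 | 19 | 1 | 10 | 20 | 0.0775 | 0.0526 | 0.0524 |
| 101 | 49 | 2 | 20 | 61 | 0.0277 | 0.0175 | 0.0169 |

*Table II. Storage per server and per message bit, rounded to four decimals.*

In the second row, coding across versions saves 32% of the storage and is within 0.5% of the optimum.

## VII. Conclusion

Coding across versions reduces the overhead bound $(\nu-1)(f+1)d$ to $\sqrt{fd}+d$, up to factors polylogarithmic in $n\nu$. When $c=\Omega(n)$, our necessary and sufficient conditions for approaching the centralized cost differ by a polylogarithmic factor. For the ring with fixed $\nu$, they coincide. We have not determined whether general graphs require an overhead much larger than $d$ when $f\gg d$, or whether the logarithms in Corollary 2 can be removed. Achieving Theorem 1 with short messages and efficient encoding also remains open.

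## Appendix A: Proof of Lemma 4

We use the standard method of sampling vertices and deleting conflicts. Let $\rho=1/(2d)$. Give each server $i$ an independent Bernoulli($\rho$) coin $\xi_i$. Enlarge $\mathcal D_i$ to a set $\mathcal D_i'$ of size exactly $d$ by adding dummy indices, each private to $i$ and with its own independent Bernoulli($\rho$) coin. Define
$$\mathcal Q=\{i\in\mathcal N:\xi_i=1\text{ and }\xi_l=0\text{ for all }l\in\mathcal D_i'\}.$$
If $i,i'\in\mathcal Q$, then $\xi_{i'}=1$ forces $i'\notin\mathcal D_i$. Thus $\mathcal Q$ is a clique. Each server belongs to it with probability $\pi=\rho(1-\rho)^d\ge1/(4d)$.

Write $\xi(\mathcal X)=\sum_{i\in\mathcal X}\xi_i$. Let $E$ be the event that $\xi(\mathcal B_j)\le\Lambda$ and $\xi(\mathcal D_j)\le\Lambda$ for all $j$, and that $\xi(\mathcal Z)\le2\rho s+\Lambda$. Each of the first $2n$ conditions fails with probability at most $\binom d\Lambda\rho^\Lambda\le2^{-\Lambda}$. Since $\mathbb E\,2^{\xi(\mathcal Z)}\le\exp(\rho s)\le2^{2\rho s}$, Markov's inequality gives the same bound for the last condition. The event $E$ implies (2).

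Now expose the coins one at a time. The variable
$$|\mathcal Q\cap\mathcal Z|=\sum_{i\in\mathcal Z}\xi_i\prod_{l\in\mathcal D_i'}(1-\xi_l)$$
has mean at most $\pi s$. Its Doob martingale has increments $(\xi_l-\rho)a_l$, where $a_l$ depends only on earlier coins. The conditional expectation of $\xi_i$ is always either $\xi_i$ or $\rho$, so
$$|a_l|\le\mathbf 1[l\in\mathcal Z]+\sum_{i\in\mathcal Z:\ l\in\mathcal D_i'}(\xi_i+\rho).$$
For a server $l$, this sum ranges over a subset of $\mathcal B_l$. For a dummy index, it has at most one term. On $E$ we therefore have
$$|a_l|\le2\Lambda,\qquad\sum_l|a_l|\le s+d(3\rho s+\Lambda)\le3s+d\Lambda.$$
So on $E$ the conditional variances sum to at most $\rho\sum_la_l^2\le v:=3\Lambda s/d+\Lambda^2$.

We use Freedman's inequality [12]: for martingale differences bounded in absolute value by $b$, the probability that their sum is at least $t$ while their conditional variances sum to at most $v$ is at most $\exp(-t^2/(2(v+bt)))$. Apply it with $b=2\Lambda$ to the differences $(\xi_l-\rho)a_l\mathbf 1[|a_l|\le2\Lambda]$, which agree with the original increments on $E$.

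Our choice of $t$ gives $t^2/2\ge2\Lambda v$ and $t^2/2\ge4\Lambda^2t$. Hence the probability that $E$ holds and (3) fails is at most $\exp(-\Lambda)$. The total failure probability is at most $(2n+2)2^{-\Lambda}\le1/(2n)$. ∎

## Appendix B: Proof of Theorem 4

Fix a code, write $\alpha=\log q$, and let $\kappa_0$ be the minimum in the statement.

For $\mathcal Y\subseteq\mathcal A$, define the state $\mathbf S_{\mathcal Y}$ as follows. Servers outside $\mathcal A$ receive nothing, servers in $\mathcal Y$ receive only version 1, and servers in $\mathcal A\setminus\mathcal Y$ receive versions 1 and 2. For each $c$-element set $\mathcal T\subseteq\mathcal A$, consider the reader of $(\mathcal N\setminus\mathcal A)\cup\mathcal T$. In a given state, its output is a function of the symbols in $\mathcal T$. The output must be $\mathbf W_1$ or $\mathbf W_2$, because the undelivered versions can be chosen to differ from it.

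Which version is returned may depend on the message values. To handle this, record for each message pair an index $u(\mathcal Y,\mathcal T)\in\{1,2\}$ of the returned version for every $(\mathcal Y,\mathcal T)$, taking $u(\emptyset,\mathcal T)=2$. There are at most $2^b$ possible records, where $b=4^n$. Let $(\mathbf W_1,\mathbf W_2)$ be uniform over the pairs with the most frequent record, and put $K'=K-b$. Then
$$H(\mathbf W_1,\mathbf W_2)\ge2K-b,\qquad H(\mathbf W_1)\ge K',\qquad H(\mathbf W_2\mid\mathbf W_1)\ge K'.$$
Since $b$ does not depend on $K$, it suffices to prove $K'\le(c-\kappa_0)\alpha$.

**Case 1: for some $\mathcal Y$, the index $u(\mathcal Y,\mathcal T)$ depends on $\mathcal T$.** Any two $c$-element sets are connected by exchanges of single elements. Hence two sets whose union has size $c+1$ return different versions. It follows that $(c+1)\alpha\ge2K-b$, and so $K'\le(c-\frac{c-1}2)\alpha$.

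In the remaining cases, the index is a function $u(\mathcal Y)$. Choose an inclusion-maximal $\mathcal Y$ with $u(\mathcal Y)=2$, and let $X_i$ be the symbols stored in $\mathbf S_{\mathcal Y}$. Since $X_{\mathcal T}$ determines $\mathbf W_2$,
$$H(X_{\mathcal T}\mid\mathbf W_1)\ge K'\qquad\text{for every }\mathcal T. \tag{4}$$

**Case 2: $|\mathcal Y|\ge g$.** Choose $\mathcal T$ to contain $\min\{g,c\}$ servers of $\mathcal Y$. Their symbols are functions of $\mathbf W_1$, so (4) gives $K'\le(c-\min\{g,c\})\alpha$.

**Case 3: $|\mathcal Y|<g$.** Some $\mathcal J_a$ is disjoint from $\mathcal Y$. Choose $\mathcal T$ to contain $M$ servers of $\bigcup_{j\in\mathcal J_a}\mathcal D_j$.

Fix $j\in\mathcal J_a$, and let $X_i'$ be the symbols stored in $\mathbf S_{\mathcal Y\cup\{j\}}$. By the maximality of $\mathcal Y$, the tuple $X'_{\mathcal T}$ determines $\mathbf W_1$. A server in $\mathcal D_j$ has the same versions and the same view in both states, so it stores the same symbol. Therefore
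$$H(X_{\mathcal T\cap\mathcal D_j}\mid\mathbf W_1)\le H(X'_{\mathcal T}\mid\mathbf W_1)=H(X'_{\mathcal T})-H(\mathbf W_1)\le c\alpha-K'.$$
By (4) and subadditivity,
$$K'\le N(c\alpha-K')+(c-M)\alpha,$$
which rearranges to $K'\le(c-\frac M{N+1})\alpha$.

In all three cases, $K'\le(c-\kappa_0)\alpha$. ∎

## References

[1] R. E. Ali, V. R. Cadambe, J. Llorca and A. M. Tulino, "Fundamental limits of erasure-coded key-value stores with side information," arXiv:1805.04337.

[2] Z. Wang and V. R. Cadambe, "Multi-version coding: An information-theoretic perspective of consistent distributed storage," *IEEE Trans. Inf. Theory*, 2018; arXiv:1506.00684.

[3] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," *Proc. ICML*, 2018; arXiv:1802.03475.

[4] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," arXiv:2103.01589.

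[5] I. Fosli, Y. Ishai, V. I. Kolobov and M. Wootters, "On the download rate of homomorphic secret sharing," *Proc. ITCS*, 2022; arXiv:2111.10126.

[6] M. Ajtai, "$\Sigma^1_1$-formulae on finite structures," *Ann. Pure Appl. Logic*, 1983.

[7] L. Stockmeyer, "The complexity of approximate counting," *Proc. STOC*, 1983.

[8] A. A. Razborov, "Lower bounds on the size of bounded depth circuits over a complete basis with logical addition," *Math. Notes*, 1987.

[9] J. Alman and R. Williams, "Probabilistic polynomials and Hamming nearest neighbors," *Proc. FOCS*, 2015.

[10] S. Srinivasan, U. Tripathi and S. Venkitesh, "On the probabilistic degrees of symmetric Boolean functions," *Proc. FSTTCS*, 2019; theorem numbering as in arXiv:1910.02465.

[11] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[12] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.
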